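\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\erfc}{\operatorname{erfc}}

\begin{document}

\title{When do time-resolved rate and irregularity determine a time-dependent
white-noise input to an integrate \& fire neuron?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input to an integrate \& fire (IF) neuron is commonly described by a mean
$\mu$ and a noise intensity $D$. For constant input to three standard models,
Vilela and Lindner showed that these are fixed by the firing rate and the
coefficient of variation (CV). During a stimulus, $\mu$ and $D$ are two
unknown functions of time. We give conditions under which both functions are
determined by two trial-averaged curves, the rate and a time-resolved CV or
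Fano factor. We assume a known model and pre-stimulus state, smooth input,
finite threshold and reset, and a smooth nonlinearity with bounded
derivatives. For neurons with relative refractoriness, or with adaptation or
threshold fatigue and an absolute refractory period, uniqueness holds however
fast or strong the modulation, provided the drift at threshold is strictly
monotonic in the recovery variable. Without these mechanisms it holds under a
condition on the data, for instance when the mean interval ending at time $t$
grows more slowly than $t$. For every input, the Fano factor version of this
condition holds for almost every window length. In the nondegenerate cases the
inversion is H\"older stable on bounded sets of smooth inputs, with any
exponent below one.
\end{abstract}

\section{Introduction}

Extracellular recordings show when a neuron fires, but not what drives it. In
the diffusion approximation the drive has a mean $\mu$ and a noise intensity
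$D$. The first is a weighted difference of the excitatory and inhibitory
presynaptic rates and the second is a weighted sum. To know both is therefore
to know excitation and inhibition separately. \citet{VL} asked whether $\mu$
and $D$ follow from the firing rate and the coefficient of variation (CV) of
the interspike interval (ISI). They gave a positive answer for the perfect
(PIF), leaky (LIF) and quadratic IF neurons with constant input. They left
open other nonlinearities, as well as models with adaptation, threshold
fatigue or relative refractoriness.

Input that carries a signal is not constant, and either component can carry
the signal \citep{Bru,LSG}. The question then concerns two unknown functions.
The time-dependent rate alone cannot settle it: below we give infinitely many
inputs under which a PIF fires at exactly the same constant rate. \citet{KS}
estimate a time-varying rate and irregularity and convert them, instant by
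instant, by inverting the stationary input--output map. This presupposes
slowly varying input. Other methods assume a parametric time course
\citep{Iol,Tam} or need the membrane voltage \citep{Kob}.

The closest mathematical results are of two kinds. In the inverse
first-passage problem, one passage-time distribution determines one function,
the boundary, when the noise is known \citep{Che,EJ}. In inverse heat
conduction, a time-dependent diffusivity is recovered from a boundary flux
\citep{Jon}, and two time-dependent coefficients are recovered from
measurements of different kinds or at different places \citep{Hus}. Spike data
differ in that everything is a flux through one point, the threshold. To
leading order, every group of trials responds there to the same combination of
$\mu$ and $D$. What separates the two components lies in terms of higher order.

In this paper we compute these terms and prove that the rate and one
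time-resolved measure of irregularity determine both $\mu(t)$ and $D(t)$. The
input must be smooth, the model and the state before the stimulus must be
known, threshold and reset must be finite, and the nonlinearity must have
bounded derivatives. Neurons with spike-triggered dynamics need a monotonicity
condition on the model, and an absolute refractory period if the effects of
spikes accumulate. Neurons without such dynamics need a weak nondegeneracy
condition on the data. No linearization or adiabatic approximation is made. To
our knowledge, no uniqueness theorem for both time courses was available, even
for the PIF.

The tools are classical: Abel integral equations \citep{GV}, short-time
expansions of the heat-content type \citep{BG}, and the principle that a
Fuchsian equation has no nonzero solution vanishing to infinite order
\citep[cf.][]{BaG}. Section~\ref{sec:models} defines the models and measures,
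states the results and derives the governing integral equations.
Sections~\ref{sec:adapt} and \ref{sec:plain} treat neurons with and without
spike-triggered dynamics. Section~\ref{sec:cond} adds synaptic conductances,
and sec.~\ref{sec:conc} lists what remains open.

\section{Integrate \& fire neurons with time-dependent input}
\label{sec:models}

\subsection{Definition of the models}

In nondimensional units the voltage obeys
\begin{equation}\label{model}
\dot v=f(v)-a(y)+\mu(t)+\sqrt{2D(t)}\,\xi(t),
\end{equation}
where $\xi$ is unit Gaussian white noise. A spike occurs when $v$ reaches
$v_{th}+\vartheta(y)$. After an absolute refractory period $t_{ref}\ge0$, the
voltage is released from $v_r<v_{th}$. Both $v_r$ and $v_{th}$ are finite. The
function $f$ is smooth ($C^\infty$), and each derivative of order at least one
is bounded on every half-line $(-\infty,c]$. This covers the PIF ($f=0$), the
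LIF ($f=-v$) and the exponential IF model with a finite cutoff \citep{Fou}.

The \emph{recovery variable} $y$ depends on the spike times $t_j$. It is
either the \emph{age} or the \emph{filtered spike train},
\[
y(t)=t-\max\{t_j:t_j\le t\}
\qquad\text{or}\qquad
y(t)=\sum_{t_j\le t}e^{-(t-t_j)/\tau}.
\]
The functions $a$ and $\vartheta$ are smooth on $\mathbb R$ and bounded
together with each derivative, and $\vartheta\ge0$ on the range of $y$.

We call the model \emph{plain} if $a=\vartheta=0$. Then $y$ does not act on
the neuron, and the observer may choose either version and any $\tau$. If the
model is not plain and $y$ is the filtered train, we assume $t_{ref}>0$. This
bounds $y$, so linear $a$ and $\vartheta$ are allowed.

Apart from the input, the voltage approaches the threshold with the drift
\begin{equation}\label{g}
g(y)=f\big(v_{th}+\vartheta(y)\big)-a(y)-\vartheta'(y)\,\dot y,
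\end{equation}
where $\dot y=1$ or $\dot y=-y/\tau$. This function is strictly monotonic for
an exponentially decaying refractory current and for an adaptation current
$a\propto y$ \citep{LW}. It is also strictly monotonic for the LIF with an
exponentially decaying threshold \citep{LL} or with threshold fatigue
\citep{Cha}, unless the threshold and the membrane have the same time constant.

An \emph{input} is a pair of smooth functions $(\mu,D)$ on $\mathbb R$, with
$D>0$, that are bounded for $t\le0$. We assume that the neuron has been
running since $t=-\infty$ and that its mean age is finite at all times. Two
inputs have a \emph{common past} if they agree for $t\le0$ and the two
resulting processes have the same law up to time $0$. The main example is a
stationary baseline with finite ISI variance, followed by a stimulus that
starts at $t=0$.

\subsection{Measures}

Angular brackets denote averages over trials. Let $r(t)$ be the firing rate
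and $N(t)=\int_0^tr$ the mean spike count. The \emph{irregularity} is defined
by
\begin{align*}
CV^2(t)&=2r(t)M(t)-1, & M&=\lr{y} &&\text{(age)},\\
F(t)&=2\,\frac{M(t)-\lr{y(t)}^2}{\lr{y(t)}}, & M&=\lr{y^2}
&&\text{(filtered train)}.
\end{align*}
In a stationary state with ISI $T$, the mean age is $\lr{T^2}/(2\lr T)$, so
the first expression is the usual squared CV. During transients it may be
negative, and we keep only the name. The second expression is the Fano factor
for an exponential counting window, normalized to one for a stationary Poisson
train.

It is convenient to replace $y$ by a \emph{label} $\ell$ that is constant
between spikes: $\ell=t-y$ for the age, and $\ell=e^{t/\tau}y$ for the
filtered train. Let $q(t)$ be the mean label, just before the spike, of the
trials that fire at time $t$. We show below that $r>0$ and that $r$ and $q$
are smooth. Balancing drift and jumps of $y$ in the two cases gives
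\begin{equation}\label{balance}
\dot M=1-r\,(t-q)
\qquad\text{or}\qquad
\dot M=-\frac{2M}{\tau}+r\,\big(1+2qe^{-t/\tau}\big).
\end{equation}
For the filtered train we also have $d\lr y/dt=r-\lr y/\tau$. Given the past,
rate and irregularity thus carry the same information as $(N,M)$ or as
$(r,q)$. For the age, $q(t)=t-\bar T(t)$, where $\bar T(t)$ is the mean length
of the ISIs that end at time $t$.

\subsection{Statement of the results}

The assumptions of sec.~2.1 hold throughout, and $t_1>0$ is arbitrary.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let two inputs with a common past produce, in the same model, the same rate
and irregularity on $[0,t_1]$. Then they coincide on $[0,t_1]$ in each of the
following cases:
\begin{itemize}
\item[(a)] $g$ is strictly monotonic on the range of $y$;
\item[(b)] the model is plain, and $q'$ has no zero of infinite order in
$[0,t_1)$.
\end{itemize}
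Moreover, for a plain model with any given input and past, the condition in
(b) holds for the filtered train for almost every $\tau>0$.
\end{theorem}

The condition in (b) involves only the data. For the CV it holds, in
particular, whenever $\bar T'(t)<1$. In the last statement the exceptional
values of $\tau$ depend on the given input, but not on the competing one.

We write $\Delta$ for a quantity under input 1 minus the same quantity under
input 2. Norms refer to $[0,t_1]$.

\begin{theorem}[Stability]\label{thm:stable}
Fix input 2. Suppose that (a) holds, or that the model is plain and $q'\ne0$
on $[0,t_1]$ for input 2. Let $\mathcal B$ be a set of inputs having a common
past with input 2, such that $\mu$, $D$, $1/D$ and each derivative of $\mu$
and $D$ are uniformly bounded on $[0,t_1]$. Then for each $\sigma\in(0,1)$
there are constants such that, for every input 1 in $\mathcal B$,
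\begin{equation}\label{stab}
\|\Delta\mu\|_\infty+\|\Delta D\|_\infty
\le C\big(\|\Delta N\|_{C^3}+\|\Delta M\|_{C^3}\big)
\le C_\sigma\big(\|\Delta N\|_{L^2}+\|\Delta M\|_{L^2}\big)^\sigma .
\end{equation}
\end{theorem}

If $y(0)$ has finite variance, averages over $L$ independent trials estimate
$N$ and $M$ with an $L^2$ error of order $L^{-1/2}$ in probability. Under the
hypotheses of Theorem~\ref{thm:stable}, any input in $\mathcal B$ that fits
these averages at least as well as the true input therefore has uniform error
of order at most $L^{-\sigma/2}$.

The second curve cannot be omitted. Take a plain PIF with $t_{ref}=0$ and a
stationary baseline $(\mu_0,D_0)$ of rate $r_0$. Apply any nonconstant
stimulus $\mu(t)\ge\mu_0$ at fixed $D_0$, and let $r$ be the resulting rate.
Solve $r(\theta)\dot\theta=r_0$ with $\theta(t)=t$ for $t\le0$. Then
$v(\theta(t))$ is a PIF with the nonconstant input
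$(\mu(\theta)\dot\theta,D_0\dot\theta)$, and its rate equals $r_0$ at all
times.

\subsection{Relation to the first passage time problem}

Fix two inputs with a common past. Quantities without an input index refer to
input 2, unless defined otherwise.

A \emph{history} $H$ is the list of spike times up to and including some
spike, whose time we call $s_H$. It fixes the label $\ell_H$, the release time
and the course of $y$ until the next spike. Let $\nu(dH)$ be the expected
number of spikes with history in $dH$. Let $P_H(t)$ be the probability that
the next spike has occurred by time $t$, and put $p_H=P_H'$. By the strong
Markov property,
\begin{equation}\label{flux}
r=\int p_H\,d\nu,\qquad rq=\int\ell_H\,p_H\,d\nu .
\end{equation}

Only histories with $s_H\le t_1$ matter. Fix $t_-<0$ and put
$\omega_H=1-P_H(t_-)$. Then
\begin{equation}\label{weights}
\int_{s_H\le t_1}(1+|\ell_H|)\,\omega_H\,d\nu<\infty .
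\end{equation}
To see this, note that, given the past, each ISI exceeds some fixed length
with probability at least $1/2$. Spike counts in unit intervals before $t_1$
therefore have uniformly bounded moments of every order, and so does the
filtered train. This controls the histories with $s_H>t_-$. The others
contribute $1+\lr{|\ell(t_-)|}$.

We now use $\int_0^tD_1$ as the time variable, keeping the names of the times
and the values of the labels. This preserves (\ref{flux}) and the orders of
the zeros of $q'$. Given $H$, the distance to threshold,
$x=v_{th}+\vartheta(y)-v$, has under input $i$ the generator
$d_i\partial_x^2-b_i\partial_x$. Here
\[
d_1=1,\qquad d_2=d:=\frac{D_2}{D_1},\qquad
b_i=\frac{g(y)+f(v_{th}+\vartheta-x)-f(v_{th}+\vartheta)+\mu_i}{D_1}.
\]
We extend $b_i$ to times before the release by keeping the label equal to
$\ell_H$. On $[t_-,t_1]$, the drift $b_i$ and its time derivatives are
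$O(1+x)$, and all its other derivatives are bounded, uniformly in $H$. The
unknowns are
\[
\alpha=b_1-b_2=\Delta\mu/D_1,\qquad \beta=1-d=\Delta D/D_1 .
\]
They are smooth and vanish to infinite order at $t=0$.

Let $\rho_H(x,t)$ be the density of $x$ before the next spike, set to zero
before the release. Put $x_*=(v_{th}-v_r)/2$. Release occurs at $x\ge2x_*$, so
for $x<2x_*$ we have at all times
\begin{equation}\label{fp}
\partial_t\rho_H=d\,\partial_x^2\rho_H+\partial_x(b_2\rho_H),\qquad
\rho_H(0,t)=0 .
\end{equation}
Put $j_H=\partial_x\rho_H(0,t)$, so that $p_H=d\,j_H$, and put
$j=\int j_H\,d\nu=r/d$.

Let $\Psi_H(x,s;t)$ be the probability, \emph{under input 1}, of reaching $0$
by time $t$ from $x$ at time $s$. We always write
\[
\ep=\sqrt{t-s},\qquad \psi_H(z,s,\ep)=\Psi_H(\ep z,s;s+\ep^2).
\]
The following estimates are proved in Appendix~\ref{app:est}. Constants may
depend on the orders of derivatives and on the exponents, but not on $H$ or on
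the choice of input 1 in $\mathcal B$.

\begin{lemma}\label{lem:est}
For times in $[0,t_1]$:
\begin{itemize}
\item[(i)] On $0\le x\le x_*$, the density $\rho_H$ and each of its
derivatives are bounded by $C\omega_H$.
\item[(ii)] Fix $c>0$. Where $x\ge c$ or $t-s\ge c$, we have
$|\partial_t^k\partial_x^l\Psi_H|\le C(t-s)^ne^{-x}$ for all $k,l,n\ge0$.
\item[(iii)] There is $\ep_0>0$ such that, for $0\le\ep\le\ep_0$ and
$\ep z\le x_*$, the function $\psi_H$ is smooth in $(s,\ep)$. It and each such
derivative are bounded by $Ce^{-z^2/10}$, and
\[
\psi_H=\erfc(z/2)\,\big[1+\tfrac12\ep z\,b_1(0,s)\big]+O(\ep^2).
\]
\item[(iv)] For fixed $x>0$ and $t$, we have
$\partial_t\log\partial_t\Psi_H\to\infty$ as $s\uparrow t$.
\end{itemize}
\end{lemma}

For a single input the time origin is arbitrary, so these statements hold on
any bounded time window. By the Hopf lemma, $p_H>0$ after the release. Since
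the age is always finite, $\nu$ gives positive mass to histories that end
arbitrarily early. Hence $r>0$. By (i) and (\ref{weights}), $r$ and $q$ are
smooth.

\subsection{General form of the integral equations governing the input
difference}\label{sec:general}

We use operators $(Ku)(t)=\int_0^tK(t,s)u(s)\,ds$. A kernel is
\emph{negligible} if it is measurable, smooth in $t$, and satisfies
$|\partial_t^kK|\le C_{k,n}(t-s)^n$ for all $k,n\ge0$. For
$m=\frac12,1,\frac32,\dots$, let $\K^m$ be the class of kernels
\[
K(t,s)=\frac{\ep^{2m-2}}{\Gamma(m)}\,k(s,\ep)+\text{negligible},
\]
where the \emph{amplitude} $k$ is smooth on $\{s,\ep\ge0,\ s+\ep^2\le t_1\}$.
We call $k(s,0)$ the \emph{symbol}. Let $I^{1/2}$ be the half-integral, with
kernel $1/(\sqrt\pi\,\ep)$. Put $\partial^m=\partial_t^m$ for integer $m$, and
$\partial^m=\partial_t^{m+1/2}I^{1/2}$ otherwise. Appendix~\ref{app:calc}
proves the following rules.

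\begin{lemma}\label{lem:calc}\hfill
\begin{itemize}
\item[(i)] For an integer $h\ge0$, a smooth function $k(s,\ep)$ is
$O(t^{h/2})$ if and only if its Taylor series at the origin contains only
monomials $s^i\ep^l$ with $2i+l\ge h$.
\item[(ii)] Composition with $I^{1/2}$ on either side maps $\K^m$ to
$\K^{m+1/2}$. For $m>1$, $\partial_t$ maps $\K^m$ to $\K^{m-1}$. These
operations preserve the symbol and, for integer $n\ge0$, the property
$k=O(t^n)$.
\item[(iii)] If $K\in\K^m$ with $m\ge1$, then $\partial^mK$ is multiplication
by the symbol plus an operator with kernel $O(1/\ep)$. If $k=O(t^n)$, this
kernel is $O(t^{n-1/2}/\ep)$.
\end{itemize}
\end{lemma}

\subsubsection{A single interval}

Apply It\^o's formula to $\Psi_H(x(s),s;t)$ along the process driven by input
2, stopped at the threshold. Start at time $0$ or at the release, whichever is
later, and let the final time tend to $t$. Since $\Psi_H$ solves the backward
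equation of input 1, this gives the exact identity
\begin{equation}\label{duhamel}
\Delta P_H(t)=\int_0^tds\int_0^\infty dx\,\rho_H(x,s)
\big[\beta(s)\partial_x^2-\alpha(s)\partial_x\big]\Psi_H(x,s;t)
=:A_H\alpha+B_H\beta .
\end{equation}
The limit is justified because the inner integral is bounded, as we now show.

Take a smooth cutoff $\chi(x)$ that equals one near $0$ and is supported in
$[0,x_*)$. By Lemma~\ref{lem:est}(ii), the part $(1-\chi)\rho_H$ contributes
negligible kernels. In the rest we integrate by parts, using $\rho_H=0$ and
$\Psi_H=1$ at $x=0$. Up to negligible kernels,
\begin{equation}\label{AB}
\begin{split}
A_H(t,s)&=\ep\int_0^\infty(\chi\rho_H)_x(\ep z,s)\,\psi_H\,dz,\\
B_H(t,s)&=\partial_x\rho_H(0,s)
+\ep\int_0^\infty(\chi\rho_H)_{xx}(\ep z,s)\,\psi_H\,dz .
\end{split}
\end{equation}
For $\ep\le\ep_0$ these integrals are smooth in $(s,\ep)$, by
Lemma~\ref{lem:est}(i) and (iii). After a smooth cutoff in $\ep$, the range
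$\ep\ge\ep_0/2$ is negligible by Lemma~\ref{lem:est}(ii). Thus
$A_H\in\K^{3/2}$ and $B_H\in\K^1$, with all bounds proportional to $\omega_H$.

We shall use
\begin{equation}\label{moments}
\int_0^\infty z^l\erfc(z/2)\,dz=\frac2{\sqrt\pi},\quad 1,\quad
\frac8{3\sqrt\pi}\qquad\text{for }l=0,1,2 .
\end{equation}
At $x=0$, eq.~(\ref{fp}) gives $\partial_x^2\rho_H=-b_2j_H/d$. Expanding
(\ref{AB}), we obtain
\begin{equation}\label{expand}
\begin{split}
A_H&=j_H\Big[\frac{2\ep}{\sqrt\pi}
+\Big(\frac{b_1}2-\frac{b_2}d\Big)\ep^2\Big]+O(\ep^3),\\
B_H&=j_H\Big[1-\frac{b_2}d\,\frac{2\ep}{\sqrt\pi}\Big]+O(\ep^2),
\end{split}
\end{equation}
with all coefficients taken at $x=0$ and time $s$. The leading terms give
$\Delta p_H\approx j_H(\beta+I^{1/2}\alpha)$, the familiar high-frequency
response \citep{Bru,LSG}. The combination in parentheses is the same for every
history, so these terms cannot separate $\alpha$ from $\beta$.

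\subsubsection{The sum over histories}

Define the data differences
\[
E_0=\Delta N,\qquad E_1=\int_0^t\Delta(rq)-q\,\Delta N .
\]
Put $m_0=1$ and $m_1=\ell_H-q(t)$. Because of the common past, $\Delta\nu$ is
carried by histories with $s_H>0$. Integrating (\ref{flux}) in time therefore
gives, for $i=0,1$,
\begin{equation}\label{system}
E_i=A_i\alpha+B_i\beta+R_i,
\end{equation}
where
\[
A_i=\int m_iA_H\,d\nu,\qquad B_i=\int m_iB_H\,d\nu,\qquad
R_i=\int m_iP^{(1)}_H(t)\,d(\Delta\nu).
\]
By (\ref{weights}), $A_i\in\K^{3/2}$ and $B_i\in\K^1$. Both $A_0$ and $B_0$
have symbol $j$.

To bound $R_i$, let $U(t)=\int_{s_H\le t}(1+|\ell_H|)\,d|\Delta\nu|$. For
either input, the measure $\nu$ on $\{s_H>0\}$ is the image of
$p_H(u)\,du\,d\nu$, $u>0$, under appending a spike at time $u$. Appending
multiplies $1+|\ell_H|$ by at most a constant. By Lemma~\ref{lem:est}(ii),
$p_H^{(1)}(u)$ is bounded for $s_H>0$, and it vanishes for $u<s_H$. Hence
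\[
U(t)\le C\int_0^tU(u)\,du
+C\int(1+|\ell_H|)\int_0^t|\Delta p_H(u)|\,du\,d\nu .
\]
Differentiating (\ref{duhamel}) and using Lemma~\ref{lem:calc} gives
$\int_0^t|\Delta p_H|\le C\omega_H\int_0^t(|\alpha|+|\beta|)$. Gronwall's
inequality now yields $U(t)\le C\int_0^t(|\alpha|+|\beta|)$. Using
Lemma~\ref{lem:est}(ii) once more, we find
\begin{equation}\label{R}
|\partial_t^kR_i(t)|\le C\,t^n\int_0^t(|\alpha|+|\beta|)
\qquad\text{for all }k,n\ge0 .
\end{equation}

\subsubsection{Reduction to a Volterra system}

Put $\phi=I^{1/2}\beta'$, so that $\beta=I^{1/2}\phi$. The vector
$Y=(\alpha,\phi)^{\mathsf T}$ is smooth and vanishes to infinite order at $0$.
In the next two sections we show that
\begin{equation}\label{order}
A_1\in\K^m,\qquad B_1\in\K^{m-1/2},\qquad\text{with }m=2\text{ or }m=\tfrac52 .
\end{equation}
Let $S$ be the matrix whose first row is $(j,j)$ and whose second row consists
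of the symbols of $A_1$ and $B_1$ in these classes. Apply $\partial^{3/2}$ to
the first equation in (\ref{system}) and $\partial^m$ to the second. By
Lemma~\ref{lem:calc} and (\ref{R}),
\begin{equation}\label{volterra}
S(t)Y(t)+\int_0^tQ(t,s)Y(s)\,ds+\tilde R(t)
=\begin{pmatrix}\partial^{3/2}E_0\\ \partial^mE_1\end{pmatrix},
\end{equation}
where $|Q|\le C/\ep$ and $|\tilde R(t)|\le C_nt^n\int_0^t|Y|$ for every $n$.

Suppose that $\det S$ is bounded away from zero. By (\ref{balance}),
$\Delta(rq)$ is a linear combination of $\Delta\dot N$, $\Delta M$ and
$\Delta\dot M$ with smooth coefficients. Also, the $E_i$ vanish to infinite
order at $0$. Thus (\ref{volterra}) implies
\[
|Y(t)|\le C\big(\|\Delta N\|_{C^3}+\|\Delta M\|_{C^3}\big)
+C\int_0^t\frac{|Y(s)|}{\sqrt{t-s}}\,ds .
\]
Substituting this inequality into itself once makes the kernel bounded.
Gronwall's inequality then gives the first bound in (\ref{stab}).

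By Lemma~\ref{lem:est}(i) and (\ref{weights}), applied to each input, every
derivative of $N$ and $M$ is uniformly bounded over $\mathcal B$. The second
bound in (\ref{stab}) follows from the interpolation inequality
$\|u\|_{C^3}\le C\|u\|_{L^2}^{\sigma}\|u\|_{C^k}^{1-\sigma}$, valid for large
$k$. It remains to prove (\ref{order}), to compute $\det S$, and to deal with
its zeros.

\section{Neurons with refractoriness, adaptation or threshold fatigue}
\label{sec:adapt}

In these models, trials with different histories reach the threshold with
different drifts. This separates the two input components at the first order
beyond the leading one.

\subsection{The symbol matrix}

At time $s$, the histories of the firing trials have the probability
distribution $j_H(s)\,d\nu/j(s)$. Under it the label has mean $q(s)$. Let
$\gamma(s)$ be the covariance of $\ell$ and $g(y)$ under this distribution,
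divided by $D_1(s)$. Since $b_i(0,s)=(g(y)+\mu_i)/D_1$, we have
\[
\int\big(\ell_H-q(s)\big)j_H\,d\nu=0,\qquad
\int\big(\ell_H-q(s)\big)j_H\,b_i(0,s)\,d\nu=j\gamma\quad(i=1,2).
\]
Multiply (\ref{expand}) by $m_1=\ell_H-q(s)+O(\ep^2)$ and integrate. The
leading terms cancel, and
\[
A_1=j\gamma\Big(\frac12-\frac1d\Big)\ep^2+O(\ep^3),\qquad
B_1=-\frac{j\gamma}d\,\frac{2\ep}{\sqrt\pi}+O(\ep^2).
\]
A smooth amplitude that vanishes at $\ep=0$ is $\ep$ times a smooth function.
So (\ref{order}) holds with $m=2$, and
\[
S=j\begin{pmatrix}1&1\\ \gamma\big(\frac12-\frac1d\big)&-\frac\gamma d
\end{pmatrix},\qquad \det S=-\tfrac12\,j^2\gamma .
\]

\subsection{Uniqueness of the input for given rate and irregularity}

Assume (a). At a fixed time $s$, the drift $g(y)$ is then a strictly monotonic
function of the label. For two independent samples from the firing trials,
$(\ell-\tilde\ell)(g-\tilde g)$ has a fixed sign and vanishes only if
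$\ell=\tilde\ell$. Its mean is twice the covariance. Hence $\gamma(s)\ne0$
unless the label of the firing trials is almost surely constant.

The label is not constant. Every history released before $s$ has $j_H(s)>0$,
and histories ending arbitrarily early have positive measure. As
$s_H\to-\infty$, the label of the age tends to $-\infty$. The label of the
filtered train is positive and at most $Ce^{s_H/\tau}$, so it takes
arbitrarily small positive values.

The covariance is continuous in time and depends only on input 2. Thus
$\det S$ is bounded away from zero on $[0,t_1]$, uniformly over $\mathcal B$.
By sec.~\ref{sec:general}, this proves Theorem~\ref{thm:stable} in case (a).
Taking $\Delta N=\Delta M=0$ proves Theorem~\ref{thm:unique}(a).

\section{Perfect, leaky and other plain integrate \& fire neurons}
\label{sec:plain}

Now all histories have the same drift, and $\gamma=0$. We must expand to one
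further order.

\subsection{The symbol matrix}

Since $\psi_H$ no longer depends on $H$, the kernels $A_1$ and $B_1$ are given
by (\ref{AB}) with $\rho_H$ replaced by
\[
w(x,s;t)=\int\big(\ell_H-q(t)\big)\rho_H(x,s)\,d\nu .
\]
For fixed $t$, this function solves (\ref{fp}) in $(x,s)$. At $x=0$,
\[
w_x=j(s)\big(q(s)-q(t)\big)=-jq'\ep^2+O(\ep^4),\qquad
w_{xs}=jq'+O(\ep^2).
\]
Equation~(\ref{fp}) and its $x$-derivative read, at $x=0$,
\[
d\,w_{xx}=-b_2w_x,\qquad
d\,w_{xxx}=w_{xs}-b_2w_{xx}-2(\partial_xb_2)\,w_x .
\]
Hence $w_{xx}=O(\ep^2)$ and $w_{xxx}=jq'/d+O(\ep^2)$ there. At $x=\ep z$ it
follows that
\[
w_x=jq'\ep^2\Big(\frac{z^2}{2d}-1\Big)+O(\ep^3),\qquad
w_{xx}=\frac{jq'}d\,\ep z+O(\ep^2),
\]
with remainders of polynomial growth in $z$. Inserting these into (\ref{AB})
and using (\ref{moments}) gives
\[
A_1=jq'\Big(\frac1d-\frac32\Big)\frac{\ep^3}{\Gamma(5/2)}+O(\ep^4),\qquad
B_1=jq'\Big(\frac1d-1\Big)\ep^2+O(\ep^3).
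\]
So (\ref{order}) holds with $m=\frac52$, and
\begin{equation}\label{Splain}
S=j\begin{pmatrix}1&1\\
q'\big(\frac1d-\frac32\big)&q'\big(\frac1d-1\big)\end{pmatrix},\qquad
\det S=\tfrac12\,j^2q' .
\end{equation}
If $q'\ne0$ on $[0,t_1]$, sec.~\ref{sec:general} applies. This completes the
proof of Theorem~\ref{thm:stable}.

\subsection{Uniqueness of the input for given rate and irregularity}

At a zero of $q'$ the system (\ref{volterra}) is singular, and two inputs
might separate there. We exclude this in two steps. First we show that the
whole second equation degenerates together with $q'$. Then we use the fact
that $Y$ vanishes to infinite order.

Assume (b), and let $t_0\le t_1$ be the largest time up to which the inputs
agree. Suppose $t_0<t_1$. The processes have the same law up to $t_0$, so we
may move the time origin there, keeping the labels. Then $E_0=E_1=0$, and
$q'(t)=ct^n+O(t^{n+1})$ for some $c\ne0$ and some integer $n\ge0$.

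\subsubsection{Vanishing order of the second equation}

Let $w_0(x,s)=w(x,s;0)$, and let $\sum_lc_l(s)x^l$ be its Taylor series in
$x$. We have $c_0=0$ and $c_1=j\,(q-q(0))=O(s^{n+1})$. By (\ref{fp}),
$c_{l+2}$ is a linear combination of $c_l'$ and $c_0,\dots,c_{l+1}$ with
smooth coefficients. By induction on $l$, the Taylor series of $w_0$ at the
origin contains only monomials $s^ix^l$ with $2i+l\ge2n+3$.

Furthermore, $w=w_0-(q(t)-q(0))\int\rho_H\,d\nu$, and the last integral
vanishes at $x=0$. For $s\le t$ and $x\le x_*$ we conclude that
\[
|\partial_x^lw(x,s;t)|\le C\,(x^2+t)^{\,n+(3-l)/2},\qquad l=0,1,2 .
\]
In (\ref{AB}) we have $x^2=\ep^2z^2\le tz^2$. Hence $A_1=O(t^{n+3/2})$ and
$B_1=O(t^{n+1})$. Up to constants and negligible terms, these kernels are
$\ep^3$ and $\ep^2$ times their amplitudes. By Lemma~\ref{lem:calc}(i), both
amplitudes are $O(t^n)$. By Lemma~\ref{lem:calc}(ii) and (iii), the second row
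of $Q$ is $O(t^{n-1/2}/\ep)$.

\subsubsection{Proof that the inputs cannot separate}

Divide the second row of (\ref{volterra}) by $q'(t)$. By (\ref{Splain}), the
matrix multiplying $Y$ then has a bounded inverse. On some interval
$(0,\delta]$ we obtain
\[
|Y(t)|\le\frac C{\sqrt t}\int_0^t\frac{|Y(s)|}{\sqrt{t-s}}\,ds .
\]
Since $Y$ vanishes to infinite order, $Z_h=\sup_{0<t\le\delta}t^{-h}|Y(t)|$ is
finite for every $h$. The last inequality gives
\[
Z_h\le C\,Z_h\int_0^1\frac{u^h}{\sqrt{1-u}}\,du,
\]
with $C$ independent of $h$. The integral tends to zero as $h\to\infty$, so
$Z_h=0$ for large $h$. Thus $\alpha=\beta=0$ on $[0,\delta]$, contrary to the
choice of $t_0$. This proves Theorem~\ref{thm:unique}(b).

\subsection{Almost every counting window is admissible}

Fix an input and a past for a plain model, return to the original time, and
put $\kappa=1/\tau$. The law of the spike train does not depend on $\kappa$.
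By (\ref{flux}),
\[
G(t,\kappa):=q'(t)=\int e^{\kappa u}\,\lambda_t(du),\qquad
\lambda_t=\int\partial_t\Big(\frac{p_H}r\Big)\sum_{t_j\in H}\delta_{t_j}\,d\nu .
\]
The bound (\ref{weights}) holds for every $\kappa>0$. Together with
Lemma~\ref{lem:est}(i), it shows that $G$ is smooth in $(t,\kappa)$ and
analytic in $\kappa>0$.

The signed measure $\lambda_t$ is not zero. Indeed, histories with
$s_H\ge t-t_{ref}$ do not contribute to it. For $s_H$ just below $t-t_{ref}$,
Lemma~\ref{lem:est}(iv) gives $\partial_t(p_H/r)>0$, and these histories have
positive measure because $r>0$. So $\lambda_t$ is positive just below
$t-t_{ref}$. By uniqueness of Laplace transforms, $G(t,\cdot)$ is not
identically zero for any $t$.

Suppose that $G$ and all its $t$-derivatives vanish at $(t,\kappa)$. Choose the
least $k$ such that $\partial_\kappa^k\partial_t^lG\ne0$ there for some
$l\ge0$. Such a $k$ exists by analyticity, and $k\ge1$. The function
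$\Theta=\partial_\kappa^{k-1}\partial_t^lG$ satisfies
$\Theta=\partial_t\Theta=0$ and $\partial_\kappa\Theta\ne0$ at this point.
Hence $\kappa$ is a critical value of the projection of the smooth curve
$\{\Theta=0,\ \partial_\kappa\Theta\ne0\}$ onto the $\kappa$-axis. By Sard's
theorem such values form a null set, and there are countably many pairs
$(k,l)$. This completes the proof of Theorem~\ref{thm:unique}.

\section{Neurons with synaptic conductances}\label{sec:cond}

Let $r_E(t)$ and $r_I(t)$ be the presynaptic rates. Suppose that the mean
synaptic current at threshold is $\mu=J_Er_E-J_Ir_I$, and that the noise is
additive with $D=K_Er_E+K_Ir_I$, where all constants are known and positive.
The synaptic conductance is linear in the two rates, and hence in $(\mu,D)$.
It adds a term $(c_1\mu+c_2D)(v_{th}-v)$ to (\ref{model}). For a fixed
threshold ($\vartheta=0$), both theorems remain true with this term.

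Indeed, the bounds on $b_i$ and its value at $x=0$ are unchanged, while
$b_1-b_2=\alpha+x\,(c_1\alpha+c_2\beta)$. Equation~(\ref{duhamel}) gains an
operator acting on $c_1\alpha+c_2\beta$. Up to a negligible part, its kernel is
\[
\ep\int_0^\infty(x\chi\rho_H)_x(\ep z,s)\,\psi_H\,dz=2j_H\ep^2+O(\ep^3).
\]
After summation over histories, this is $O(\ep^2)$ in the first equation. In
the second equation it is $O(\ep^3)$ in sec.~\ref{sec:adapt}. In
sec.~\ref{sec:plain} it is $O(\ep^4)$, and also $O(t^{n+2})$ at a zero of $q'$
of order $n$. So $S$ and all estimates are unchanged. Under the hypotheses of
Theorem~\ref{thm:unique}, both $r_E(t)$ and $r_I(t)$ are determined.

\section{Conclusions}\label{sec:conc}

For smooth inputs with a known past, and under condition (a) or (b), the time
courses of rate and irregularity determine those of the mean input and the
noise intensity. For the plain PIF and LIF, a stationary baseline need not be
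known in advance. It follows from the baseline rate and CV by the result of
\citet{VL}, after which Theorem~\ref{thm:unique} applies. Adaptation and
relative refractoriness, which complicate the stationary problem, simplify the
time-dependent one: under (a) no condition on the data is needed.

Several questions are not settled here. We do not know whether $1-\bar T'$ can
have a zero of infinite order, or whether uniqueness from the CV would fail
there. Our argument starts from a known past, so it does not decide the purely
stationary problem for adapting neurons. The constants in (\ref{stab}) may
grow with $t_1$ and with the size of $\mathcal B$. Finally, the proofs do not
cover thresholds at infinity, as in the standard quadratic model,
voltage-dependent adaptation, colored noise or shot noise.

\appendix

\section{Estimates for the passage problem}\label{app:est}

We prove Lemma~\ref{lem:est} with the following standard local estimate
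\citep{LSU,Lie}. Let $u$ solve a linear parabolic equation with smooth
coefficients in a space--time rectangle. If the rectangle has a side on $x=0$,
let $u$ vanish there. Away from the initial side and the other lateral sides,
$u$ and each of its derivatives are then at most $C\iint|u|$. The constant
depends only on the geometry, a lower bound for the diffusion coefficient, and
bounds for the coefficients and finitely many of their derivatives.

(i) Apply this estimate to (\ref{fp}) on $[0,\frac32x_*]\times[t_-,t_1]$,
where the mass of $\rho_H$ is at most $\omega_H$ at each time.

(ii) We have $b_1\le C(1+x)$. By Gronwall's inequality and the reflection
principle, the probability of reaching $c/4$ by time $t$ from $x\ge c/2$ at
time $s$ is at most
\[
C\exp\big(-x^2/(C\ep^2)\big).
\]
This bounds $\Psi_H$. It also bounds the mass of the killed transition density
in $[0,c/4]$ at all times up to $t$. Extend that density by zero to times
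before $s$. Its flux at $0$ is $\partial_t\Psi_H$, so the local estimate gives
the same bound for every $\partial_t^k\Psi_H$. For $x\le c$ and $t-s\ge c/2$,
the local estimate applies with mass at most one.

Each $\partial_t^k\Psi_H$ solves the backward equation in $(x,s)$, with
constant boundary values at $x=0$. Apply the local estimate, after parabolic
rescaling, on rectangles of width comparable to $\min\{\ep,1/(1+x)\}$. Near
$x=0$, subtract the boundary value first. This bounds the $x$-derivatives at
the cost of powers of $1/\ep$ and $1+x$, which the Gaussian factor absorbs.

(iii) Put
\[
\Phi(x,t)=\tfrac12\int_0^xb_1(x',t)\,dx',\qquad
V=\partial_t\Phi+\tfrac12\partial_xb_1-\tfrac14b_1^2 .
\]
Let $X_u=z+\sqrt2\,W_u$, with $W$ a standard Brownian motion, and let $\zeta$
be its hitting time of $0$. Girsanov's theorem, It\^o's formula for $\Phi$ and
Brownian scaling give
\[
\psi_H=e^{\Phi(\ep z,s)}\Big\langle\mathbf 1_{\zeta\le1}
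\exp\Big(\ep^2\int_0^\zeta V(\ep X_u,s+\ep^2u)\,du\Big)\Big\rangle .
\]
The function $V$ and all its derivatives are $O(1+x^2)$. Put
$W^*=\sup_{u\le1}|W_u|$. For $\ep z\le x_*$ the exponent is at most
$C+C\ep^4(W^*)^2$, so the exponential has a bounded fourth moment for small
$\ep$. Differentiation in $(s,\ep)$ produces factors bounded by polynomials in
$z$ and $W^*$. The event $\zeta\le1$ has probability
$\erfc(z/2)\le e^{-z^2/4}$. Dominated convergence and the Cauchy--Schwarz
inequality give the smoothness and the bounds. The expansion follows from
$\Phi(\ep z,s)=\frac12\ep z\,b_1(0,s)+O(\ep^2)$.

(iv) Brownian motion conditioned on its hitting time is a three-dimensional
Bessel bridge. As in \citet{IK}, this gives
\[
\partial_t\Psi_H=\frac{x\,e^{\Phi(x,s)-x^2/(4\ep^2)}}{\sqrt{4\pi}\,\ep^3}
\Big\langle\exp\Big(\ep^2\int_0^1
V\big(|(1-u)x\mathbf e+\sqrt2\,\ep\mathbf B_u|,\,s+\ep^2u\big)\,du\Big)
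\Big\rangle,
\]
where $\mathbf e$ is a unit vector and $\mathbf B$ is a standard
three-dimensional Brownian bridge. By the same moment bounds, the average is
Lipschitz in small $\ep$, uniformly in $s$, and tends to one as $\ep\to0$.
Hence $\partial_t\log\partial_t\Psi_H=x^2/(4\ep^4)+O(\ep^{-2})$.

\section{Some properties of the kernel classes}\label{app:calc}

We prove Lemma~\ref{lem:calc}.

(i) Sufficiency follows from Taylor's theorem, since $s\le t$ and
$\ep\le\sqrt t$. For necessity, put $(s,\ep)=(\eta^2\bar s,\eta\bar\ep)$ and
let $\eta\to0$. The terms with the lowest value of $2i+l$ dominate for generic
$(\bar s,\bar\ep)$.

(ii) Negligible kernels remain negligible under each operation, because their
$t$-derivatives produce no boundary terms. For the other part, write the
intermediate time as $s+\ep^2u$. The kernels of $KI^{1/2}$ and $I^{1/2}K$ are
$\ep^{2m-1}/(\sqrt\pi\,\Gamma(m))$ times
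\[
\int_0^1\frac{(1-u)^{m-1}}{\sqrt u}\,k\big(s+\ep^2u,\ep\sqrt{1-u}\big)\,du
\quad\text{and}\quad
\int_0^1\frac{u^{m-1}}{\sqrt{1-u}}\,k\big(s,\ep\sqrt u\big)\,du,
\]
respectively. Both integrals are smooth in $(s,\ep)$ and are $O(t^n)$ if $k$
is. At $\ep=0$ both equal $k(s,0)\sqrt\pi\,\Gamma(m)/\Gamma(m+\frac12)$.

On kernels, $\partial_t=(2\ep)^{-1}\partial_\ep$. For $m>1$ the kernel
vanishes at $s=t$, and $\partial_tK$ has the amplitude
$k+\ep\,\partial_\ep k/(2m-2)$. This has the same symbol and, by (i), is
$O(t^n)$ if $k$ is.

(iii) By (ii) it suffices to take $m=1$. Up to a negligible kernel,
\[
\partial_t(Ku)(t)=k(t,0)\,u(t)
+\int_0^t\frac{\partial_\ep k(s,\ep)}{2\ep}\,u(s)\,ds .
\]
The function $\partial_\ep k$ is bounded. If $k=O(t^n)$, then
$\partial_\ep k=O(t^{n-1/2})$ by (i).

\end{document}
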